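# Saturation of nonexpansive splitting approximations to the resolvent of a sum of maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first iterate of the parallel Dykstra-like method for the resolvent of a sum of maximal monotone operators is a resolvent, but the later iterates need not even be nonexpansive in the input. We determine how much accuracy must be given up to keep nonexpansiveness. Consider a scheme made of $n$ rounds of resolvent evaluations and of linear combinations, with all parameters fixed in advance, whose output is nonexpansive for every choice of operators on an infinite-dimensional Hilbert space. We show that its error is at least of order $n^{-4}$ on one of two fixed linear problems in the plane, although the Dykstra-like method converges geometrically on both. The exponent is exact: we construct a scheme whose output is always a resolvent and whose error is $O(n^{-4})$ for bounded linear monotone operators, and for smooth Lipschitz strongly monotone ones. For linear operators of bounded norm, the exact order is $n^{-2}$ if only unit steps are allowed, and $n^{-1}$ for affine combinations of the Dykstra-like iterates. Geometric convergence returns as soon as any Lipschitz constant greater than 1 is tolerated.

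**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 41A40, 47H09, 47J25, 65K05.

**Keywords:** Dykstra's algorithm, firmly nonexpansive operator, Korovkin's theorem, operator splitting, resolvent, resolvent average, saturation

## 1 Introduction and notation

Let $\mathcal H$ be a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. The resolvent of a monotone operator $A$ is $J_A=(\mathrm{Id}+A)^{-1}$. By Minty's theorem, a map $T\colon\mathcal H\to\mathcal H$ is the resolvent of a maximal monotone operator exactly when it is firmly nonexpansive, that is, when $2T-\mathrm{Id}$ is nonexpansive [3]. Throughout, $m\ge2$ and the weights $\omega_1,\dots,\omega_m\in\,]0,1[$, with sum 1, are fixed. The operators $(A_i)_{1\le i\le m}$ are maximal monotone, and

$$A=\sum_{i=1}^m\omega_iA_i.\tag{1}$$

Combettes [7] gave two parallel methods for computing $J_Ar$ from the resolvents of the summands. The second one, which builds on [2], starts from $z_{i,0}=r$ and iterates

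$$y_{i,k}=J_{A_i}z_{i,k-1},\qquad x_k=\sum_{i=1}^m\omega_iy_{i,k},\qquad z_{i,k}=x_k+z_{i,k-1}-y_{i,k}\qquad(k\ge1).\tag{2}$$

Write $D_k\colon r\mapsto x_k$. Then $D_kr\to J_Ar$ for every $r\in\operatorname{ran}(\mathrm{Id}+A)$ [7, Theorem 3.3]. The map $D_1=\sum_i\omega_iJ_{A_i}$ is the resolvent of the resolvent average [1]. Thus (2) leads from the resolvent of one average of the operators to the resolvent of another. It turns out that the maps in between need not be nonexpansive, and this suggests the following question.

*How fast can a splitting method converge to $J_A$ if the map it produces must be nonexpansive, whatever the operators?*

The question matters when a fixed number of inner iterations replaces $J_A$ in an outer algorithm, since the convergence theory of the latter rests on nonexpansiveness. This is one reason for using the proximal average as a surrogate for a sum [19], and for enforcing firm nonexpansiveness of learned operators [15]; see also [8, 14]. Averages of resolvents have the right structure but a fixed bias. The convergence theorems for iterative methods [2, 6, 7, 10] remove the bias, but they concern one input $r$ at a time.

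We show that the answer is a saturation phenomenon, like Korovkin's theorem that positive polynomial operators of degree $n$ cannot approximate all of $1$, $t$, $t^2$ with error $o(n^{-2})$ [13]. We consider linear schemes with parameters fixed in advance, on an infinite-dimensional space, and we measure the error on linear monotone operators of norm at most 2. On this class, $D_n$ converges geometrically. For schemes that are always nonexpansive, the best possible error has the following exact order.

| Admissible schemes | Best error |
|---|---|
| affine combinations of $D_1,\dots,D_n$ | $n^{-1}$ |
| $n$ rounds of evaluations of the $J_{A_i}$ | $n^{-2}$ |
| $n$ rounds of evaluations of the $J_{\gamma A_i}$, with free steps $\gamma$ | $n^{-4}$ |

In each case the order is attained by a scheme whose output is always a resolvent. We know of no earlier result of this type for operator splitting.

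Section 2 defines the schemes and derives two consequences of nonexpansiveness. The lower bounds are proved in Section 3 and the matching schemes are constructed in Section 4. Section 5 collects the conclusions.

We denote by $\boldsymbol{\mathcal H}$ the space $\mathcal H^m$ with scalar product $\sum_i\omega_i\langle x_i\mid y_i\rangle$, and we identify $\mathcal H$ isometrically with its diagonal. The projector onto the diagonal is $P\colon\boldsymbol x\mapsto\sum_i\omega_ix_i$, and $P^\perp=\mathrm{Id}-P$. We set $\boldsymbol A\boldsymbol x=A_1x_1\times\dots\times A_mx_m$. The vector of ones is $\mathbf 1$. We use freely that a positive semidefinite quadratic form in real variables remains nonnegative when the variables are vectors and products are replaced by scalar products.

## 2 Nonexpansive splitting schemes

In Sections 2 and 3, $\mathcal H$ is infinite-dimensional.

**Definition 2.1** A *scheme of depth $n$* consists of $N$ *calls*, numbered $1,\dots,N$ and divided into consecutive, possibly empty, *rounds* $I_1,\dots,I_n$. Call $k$ has an operator index $i(k)$ and a *step* $\gamma_k>0$. Given $r\in\mathcal H$, the scheme computes

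$$v_k=b_kr-\sum_{l\in I_1\cup\dots\cup I_{j-1}}M_{kl}u_l,\qquad y_k=J_{\gamma_kA_{i(k)}}v_k,\qquad u_k=\frac{v_k-y_k}{\gamma_k}\qquad(k\in I_j)\tag{3}$$

and returns $Tr=c_0r-\sum_{k=1}^Nc_ku_k$. The steps and the real coefficients do not depend on $r$ or on the operators. The scheme is

* *affine* if $c_0=b_1=\dots=b_N=1$;
* *stable* if $T$ is nonexpansive whenever the $A_i$ are subdifferentials of proper lower semicontinuous convex functions.

Since $y_l=v_l-\gamma_lu_l$, this covers every fixed procedure built from linear combinations and resolvent evaluations. A round may contain any number of calls. A scheme is affine when only affine combinations of $r$ and the $y_l$ are used. Both algorithms of [7], run without errors from $z_{i,0}=r$, are affine schemes.

Complete $M$ by setting $M_{kk}=\gamma_k$ and all remaining entries to 0. Then, with $x=Tr$,

$$y=br-Mu,\qquad x=c_0r-c^\top u,\qquad v_k=y_k+\gamma_ku_k,\tag{4}$$

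and $u_k\in A_{i(k)}y_k$. We also use (4) to define $y$, $x$, and $v$ as linear functions of arbitrary variables $(r,u)$.

Set $y_0=u_0=0$, and say that $l$ is a *predecessor* of $k$ if $l=0$, or if $1\le l<k$ and $i(l)=i(k)$. Suppose that $v_k=y_l+\gamma_ku_l$ identically in $(r,u)$ for some predecessor $l$. Then call $k$ returns $(y_l,u_l)$ and can be deleted. For $l\geq1$ this is valid for all operators. For $l=0$, a case which cannot occur in an affine scheme, it is valid whenever $0\in A_i0$ for all $i$. Repeating such deletions, we obtain a *reduced* scheme, in which no such identity holds. The depth does not increase, no new step appears, and an affine scheme remains affine.

**Proposition 2.2** *Suppose that a reduced scheme is nonexpansive whenever $A_i=\partial f_i$ and $0\in A_i0$ for all $i$. Then there exists $\lambda\in[0,+\infty[^N$ such that the quadratic form*

$$F(r,u)=r^2-x^2-2\sum_{k=1}^N\lambda_ku_ky_k\tag{5}$$

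*is nonnegative on $\mathbb R^{1+N}$. If the scheme is affine, then $\lambda=c$.*

*Proof.* We first find $(\bar r,\bar u)\in\mathbb R^{1+N}$ such that

$$(\bar y_k-\bar y_l)(\bar u_k-\bar u_l)>0\quad\text{whenever $l$ is a predecessor of $k$.}\tag{6}$$

Suppose that these inequalities can be met for the calls before $k$. They then define a nonempty open set of points $(r,u_1,\dots,u_{k-1})$. As the scheme is reduced, we can choose a point of this set at which $v_k\ne y_l+\gamma_ku_l$ for every predecessor $l$ of $k$. The pairs $(y_l,u_l)$ of these predecessors lie on the graph of a continuous strictly increasing function $\psi\colon\mathbb R\to\mathbb R$. Solve $y_k+\gamma_k\psi(y_k)=v_k$ and set $u_k=\psi(y_k)$. This gives a new point of the graph, and the induction is complete.

Next, let $(r,u)\in\mathcal H^{1+N}$ satisfy $\langle u_k\mid y_k\rangle\ge0$ for all $k$. Fix a unit vector $e$. For $t\ge0$ and each $i$, consider the family formed by $(0,0)$ and the pairs

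$$(\bar y_ke,\bar u_ke),\qquad(\bar y_ke+ty_k,\ \bar u_ke+tu_k)\qquad(i(k)=i).$$

We claim that it is cyclically monotone for small $t>0$. It suffices to check the finitely many cycles without repetition. A cycle that involves a single index $k$ has length at most 2, and it is covered by $\langle u_k\mid y_k\rangle\ge0$. For any other cycle, the required inequality is strict at $t=0$, because by (6) the pairs $(\bar y_k,\bar u_k)$ and $(0,0)$ are distinct points on the graph of the derivative of a strictly convex function. The claim follows by continuity.

By Rockafellar's theorem [16], each family lies in the graph of a subdifferential $\partial f_i$. With these operators, the scheme maps $\bar re$ to $\bar xe$ and $\bar re+tr$ to $\bar xe+tx$. Hence $\|x\|\le\|r\|$.

Every positive semidefinite matrix of order $N+1$ is the Gram matrix of a family in $\mathcal H$. Therefore the vectors

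$$\big(\|r\|^2-\|x\|^2,\ \langle u_1\mid y_1\rangle,\dots,\langle u_N\mid y_N\rangle\big),\qquad(r,u)\in\mathcal H^{1+N},$$

form a convex cone. We have just shown that it does not meet $]-\infty,0[\,\times\,]0,+\infty[^N$. Separation gives nonnegative numbers $\alpha_0,\dots,\alpha_N$, not all zero, such that $\alpha_0(r^2-x^2)\ge\sum_k\alpha_ku_ky_k$ on $\mathbb R^{1+N}$. Since $\bar u_k\bar y_k>0$ by (6), we have $\alpha_0>0$. This gives (5).

For an affine scheme, $F$ has no term in $r^2$. Its term $2r(c-\lambda)^\top u$ must therefore vanish. ☐

We write $\|\xi\|_\lambda^2=\sum_k\lambda_k\xi_k^2$. Taking $r=0$ in (5) yields

$$(\forall\xi\in\mathbb R^N)\qquad\sum_k\lambda_k\xi_k(M\xi)_k\ge\tfrac12(c^\top\xi)^2\ge0.\tag{7}$$

The next lemma limits what one round can do. Its first estimate is effective for large steps and its second for small steps.

**Lemma 2.3** *In the setting of Proposition 2.2, the following hold for every round $I_j$.*

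(i) *For every $\xi\in\mathbb R^N$, $\ \sum_{k\in I_j}\lambda_k\gamma_k\xi_k^2\le4\|\xi\|_\lambda\|M\xi\|_\lambda$.*

(ii) *If $(r,u)\in\mathcal H^{1+N}$ and $\langle u_k\mid y_k\rangle\ge0$ for all $k$, then $\sum_{k\in I_j}\lambda_k\|v_k\|^2/\gamma_k\le2\|r\|^2$.*

*Proof.* (i): By (7), $|\xi|=(\sum_k\lambda_k\xi_k(M\xi)_k)^{1/2}$ is a seminorm. Let $\xi^j$ agree with $\xi$ on the first $j$ rounds and vanish elsewhere. On those rounds $M\xi^j$ agrees with $M\xi$, so $|\xi^j|^2\le\|\xi\|_\lambda\|M\xi\|_\lambda$. Since $M$ is diagonal on $I_j\times I_j$, the sum in (i) equals $|\xi^j-\xi^{j-1}|^2$. Now apply the triangle inequality.

(ii): Keep $u_k$ in the rounds before $I_j$, replace it by $v_k/(2\gamma_k)$ in $I_j$, and replace it by 0 afterwards. The products $\langle u_k\mid y_k\rangle$ are then nonnegative before $I_j$, equal to $\|v_k\|^2/(4\gamma_k)$ in $I_j$, and zero afterwards. Now use $F\ge0$. ☐

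**Remark 2.4** For affine schemes, (7) is the algebraic stability condition for Runge-Kutta methods of Burrage and Butcher [5] and Crouzeix [9], and its necessity for irreducible methods is due to Hundsdorfer and Spijker [12]. Proposition 2.2 adapts this idea, using the Gram matrix argument of performance estimation [18]. Modelling a splitting method by its linear coefficients follows [17].

## 3 Lower bounds

Fix real numbers $\varepsilon_i$ and $\mu$ such that

$$\sum_{i=1}^m\omega_i\varepsilon_i=0\qquad\text{and}\qquad0<\mu\le|\varepsilon_i|\le1\quad(1\le i\le m).\tag{8}$$

For instance, one can take $\varepsilon_1=1-\omega_1$ and $\varepsilon_i=-\omega_1$ for $i\ge2$. For equal weights one can arrange $\mu\ge1/2$, whatever $m$. Let $e_1,e_2$ be orthonormal. We use two test problems with $r=e_1$, whose operators act on $\operatorname{span}\{e_1,e_2\}$ and are extended by zero:

$$\text{(P)}\quad A_i=\begin{pmatrix}0&-\varepsilon_i\\ \varepsilon_i&1\end{pmatrix},\quad J_Ar=e_1;\qquad\qquad\text{(P}'\text{)}\quad A_i=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad J_Ar=\frac{e_1}2.$$

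These operators are monotone and have norm at most 2.

**Theorem 3.1** *Let $T$ be a stable scheme of depth $n$ whose steps are all at least $\gamma\in[0,1]$. Let $\delta$ be the larger of the errors $\|Tr-J_Ar\|$ in* (P) *and* (P′). *Then*

$$\delta\ge2^{-14}\mu^6\max\Big\{\frac1{n^4},\ \frac{\gamma^2}{n^2}\Big\}.\tag{9}$$

*Proof.* Reduction does not change the output in either problem. We may thus assume that the scheme is reduced, and take $\lambda$ and $F$ from Proposition 2.2.

Run the scheme on (P), and denote the two coordinates by superscripts. We have

$$u_k^{(1)}=-\varepsilon_{i(k)}y_k^{(2)},\qquad u_k^{(2)}=\varepsilon_{i(k)}y_k^{(1)}+y_k^{(2)},\qquad\langle u_k\mid y_k\rangle=\big(y_k^{(2)}\big)^2.\tag{10}$$

Adding (5) over the two coordinates gives

$$F(1,u^{(1)})+F(0,u^{(2)})+2\|y^{(2)}\|_\lambda^2=1-\|x\|^2\le2\delta.$$

Consequently,

$$\|x\|\le1,\qquad F(1,u^{(1)})\le2\delta,\qquad\|u^{(1)}\|_\lambda\le\|y^{(2)}\|_\lambda\le\sqrt\delta.\tag{11}$$

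If $\sqrt\delta>\mu/25$, then (9) holds. We therefore assume that $\sqrt\delta\le\mu/25$.

We next show that $V=\|u^{(2)}\|_\lambda$ is not small. Run the scheme on (P′), and denote the first coordinates by $x'$, $y'$, and $u'=y'$. By (5), $F(1,u')+2\|y'\|_\lambda^2\le1$. Moreover, $|x'|\le1/2+\delta$. The symmetric bilinear form associated with $F$, evaluated at $(1,u^{(1)})$ and $(1,u')$, equals

$$1-x^{(1)}x'-\sum_k\lambda_ku_k^{(1)}y_k'-\sum_k\lambda_ky_k'y_k^{(1)}.$$

By the Cauchy-Schwarz inequality for $F$, this is at most $\sqrt{2\delta}$. Using (11) and $\|y'\|_\lambda\le1/\sqrt2$, we get

$$\frac{\|y^{(1)}\|_\lambda}{\sqrt2}\ge\sum_k\lambda_ky_k'y_k^{(1)}\ge\frac12-\delta-\sqrt{\frac\delta2}-\sqrt{2\delta}.$$

Since $\sqrt\delta\le1/25$, it follows that $\|y^{(1)}\|_\lambda\ge0.58$. Then (10) and (11) yield

$$V\ge0.58\,\mu-\sqrt\delta\ge\mu/2.\tag{12}$$

Finally, we bound $V$ from above, one round at a time. The second coordinate of $r$ is zero, so $Mu^{(2)}=-y^{(2)}$. Also, $|u_k^{(2)}|\le\sqrt2\|y_k\|\le\sqrt2\|v_k\|$, because the resolvents are nonexpansive and fix 0. Lemma 2.3 and (11) therefore give

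$$\sum_{k\in I_j}\lambda_k\gamma_k\big(u_k^{(2)}\big)^2\le4V\sqrt\delta\qquad\text{and}\qquad\sum_{k\in I_j}\frac{\lambda_k}{\gamma_k}\big(u_k^{(2)}\big)^2\le4.\tag{13}$$

By the Cauchy-Schwarz inequality, each round contributes at most $4(V\sqrt\delta)^{1/2}$ to $V^2$. Hence $V^2\le4n(V\sqrt\delta)^{1/2}$, that is, $V^6\le256\,n^4\delta$. Summing the first inequality in (13) over the rounds also gives $\gamma V^2\le4nV\sqrt\delta$. These two estimates and (12) prove (9). ☐

**Corollary 3.2** *Let $T$ be a scheme of depth $n$ which is $\ell$-Lipschitz, with $\ell\ge1$, whenever the $A_i$ are subdifferentials. Then, with $\delta$ as above, $\delta+(\ell-1)\ge2^{-14}\mu^6n^{-4}$.*

*Proof.* The scheme $T/\ell$ is stable, and its errors in (P) and (P′) are at most $\delta+\ell-1$. ☐

The operators in (P) are not gradients. For affine schemes whose output is a resolvent, the same barrier already appears for convex quadratic functions of one variable.

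**Theorem 3.3** *Let $T$ be an affine scheme of depth $n$ which is firmly nonexpansive whenever the $A_i$ are subdifferentials. Set $a_i^\pm=1\pm\varepsilon_i/2$. Let $\delta$ be the largest error at $r=e_1$ in the four problems $A_i=\nabla f_i$, where*

$$f_i=\tfrac12a_i^\pm\langle\cdot\mid e_1\rangle^2\quad(1\le i\le m)\qquad\text{or}\qquad f_i=a_i^\pm\langle\cdot\mid e_1\rangle\quad(1\le i\le m).$$

*Then $\delta\ge\kappa_\mu n^{-4}$, where $\kappa_\mu>0$ depends only on $\mu$.*

*Proof.* We may assume that the scheme is reduced. Proposition 2.2, applied to the affine scheme $2T-\mathrm{Id}$, gives $\lambda=2c$. Thus $c\geq0$, Lemma 2.3(i) holds with $c$ in place of $\lambda$, and (7) becomes

$$(\forall\xi\in\mathbb R^N)\qquad\sum_kc_k\xi_k(M\xi)_k\ge(c^\top\xi)^2.\tag{14}$$

All iterates lie on $\mathbb Re_1$, and we treat them as scalars. The two problems with linear $f_i$ give $|\sum_kc_ka^\pm_{i(k)}-1|\le\delta$. In particular, $|\sum_kc_k-1|\le\delta$.

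In either quadratic problem, $u_k=a_{i(k)}y_k$, $c^\top u=1-x$, and $|x-1/2|\le\delta$. By (4) and (14), $\sum_kc_ku_ky_k\le x(1-x)$. Hence

$$\sum_kc_ka_{i(k)}\Big(y_k-\frac12\Big)^2\le x(1-x)-(1-x)+\frac{1+\delta}4\le\frac{5\delta}4.$$

Let $\xi=u^+-u^-$ be the difference between the two quadratic runs. Since $a_i^\pm\in[1/2,3/2]$, we obtain, with absolute constants,

$$\|M\xi\|_c=\|y^+-y^-\|_c=O(\sqrt\delta)\qquad\text{and}\qquad\big\|\xi-(\varepsilon_{i(k)}/2)_k\big\|_c=O(\sqrt\delta).$$

We may assume that $\delta$ is below a threshold depending only on $\mu$, so that $\|\xi\|_c\le1$ and $\sum_kc_k|\xi_k|\ge\mu/4$. Apply (14) to the vector that equals $|\xi_k|$ on $I_j$ and 0 elsewhere. Together with Lemma 2.3(i), this gives

$$\Big(\sum_{k\in I_j}c_k|\xi_k|\Big)^2\le\sum_{k\in I_j}c_k\gamma_k\xi_k^2=O(\sqrt\delta).$$

Summing the square roots over $j$ yields $\mu/4=O(n\delta^{1/4})$. ☐

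Combinations of the iterates of (2) saturate much earlier.

**Proposition 3.4** *Suppose that $T=\sum_{k=1}^n\alpha_kD_k$ is stable, where $\sum_k\alpha_k=1$. Then $0\le\alpha_k\le4\alpha_1$ for every $k$, and the error of $T$ in* (P) *is at least $\mu^2/(36n)$. In particular, $D_n$ is not stable if $n\ge2$.*

*Proof.* Set $\boldsymbol u_0=0$ and $\boldsymbol u_k=\boldsymbol z_{k-1}-\boldsymbol y_k$. By induction $P\boldsymbol z_k=r$, and (2) takes the form

$$\boldsymbol y_k+\boldsymbol u_k=r+P^\perp\boldsymbol u_{k-1},\qquad\boldsymbol u_k\in\boldsymbol A\boldsymbol y_k,\qquad D_kr=r-P\boldsymbol u_k.\tag{15}$$

Thus $T$ is an affine scheme. It is reduced, since the steps are equal and the calls to a given operator have distinct linear forms as arguments. By Proposition 2.2, $\lambda_{i,k}=\omega_i\alpha_k\ge0$.

Taking $\xi_{i,k}=\varepsilon_it_k$ in (7), with $t_0=0$, gives $\sum_k\alpha_kt_k(t_k-t_{k-1})\ge0$. For $j\ge2$, choose $t_k=1$ for $1\le k<j$, $t_j=1/2$, and $t_k=0$ for $k>j$. We obtain $\alpha_j\le4\alpha_1$, and hence $\alpha_1\ge1/(4n)$.

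In (P), the first round gives $y^{(2)}_{i,1}=-\varepsilon_i/(2+\varepsilon_i^2)$. As in (11), the error is at least $\|y^{(2)}\|_\lambda^2\ge\alpha_1\mu^2/9$. ☐

## 4 Resolvent-preserving schemes that attain the bounds

In this section $\mathcal H$ is arbitrary. When $r\in\operatorname{ran}(\mathrm{Id}+A)$, we set

$$x^*=J_Ar,\qquad\boldsymbol u^*\in\boldsymbol Ax^*\ \text{ with }\ P\boldsymbol u^*=r-x^*,\qquad\sigma=\|P^\perp\boldsymbol u^*\|.$$

If the $A_i$ are Lipschitz operators from $\mathcal H$ to $\mathcal H$, every $r$ qualifies. The fast rates are obtained under the following condition.

**(S)** Each $A_i\colon\mathcal H\to\mathcal H$ is $\beta$-Lipschitz, and there exist $\nu\ge0$ and monotone linear operators $L_i$ with $\|L_i\|\le\beta$ such that

$$(\forall y\in\mathcal H)\qquad\|A_iy-A_ix^*-L_i(y-x^*)\|\le\nu\langle y-x^*\mid A_iy-A_ix^*\rangle.$$

Continuous affine monotone operators satisfy (S) with $\nu=0$. Lipschitz $\alpha$-strongly monotone operators with a $\Lambda$-Lipschitz derivative satisfy it with $\nu=\Lambda/(2\alpha)$.

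### 4.1 An error representation

Let $c\in\,]0,+\infty[^n$ have sum 1. Let $K$ and $K'$ be lower triangular matrices of order $n$ with the same positive diagonal. The relations

$$c_k(r-\boldsymbol y_k)=\sum_{l\le k}\big(K_{kl}P\boldsymbol u_l+K'_{kl}P^\perp\boldsymbol u_l\big),\qquad\boldsymbol u_k\in\boldsymbol A\boldsymbol y_k,\qquad Tr=r-\sum_{k=1}^nc_kP\boldsymbol u_k\tag{16}$$

define an affine scheme of depth $n$. In round $k$, it calls each operator once, with step $K_{kk}/c_k$.

**Lemma 4.1** *Suppose that, for every $\xi\in\mathbb R^n$,*

$$\xi^\top K\xi\ge(c^\top\xi)^2,\qquad\xi^\top K'\xi\ge0,\qquad K\mathbf 1=c,\qquad\mathbf 1^\top K'\mathbf 1=0.\tag{17}$$

*Then $T$ is firmly nonexpansive. Moreover, let $r\in\operatorname{ran}(\mathrm{Id}+A)$ and set*

$$\tilde{\boldsymbol y}_k=\boldsymbol y_k-x^*,\qquad\tilde{\boldsymbol u}_k=\boldsymbol u_k-\boldsymbol u^*,\qquad d=K'\mathbf 1,\qquad\boldsymbol g=\sum_kd_kP^\perp\tilde{\boldsymbol u}_k.$$

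*Then*

$$-c_k\tilde{\boldsymbol y}_k=\sum_{l\le k}\big(K_{kl}P\tilde{\boldsymbol u}_l+K'_{kl}P^\perp\tilde{\boldsymbol u}_l\big)+d_kP^\perp\boldsymbol u^*,\tag{18}$$

*and, if* (S) *holds, $\|Tr-x^*\|\le(\beta+\nu\sigma)\|\boldsymbol g\|$.*

*Proof.* Denote differences between two runs by $\Delta$, and set $X=\sum_kc_kP\Delta\boldsymbol u_k$. Take the scalar product of the difference of (16) with $\Delta\boldsymbol u_k$ and sum over $k$. Monotonicity and (17) give $\langle X\mid\Delta r\rangle\ge\|X\|^2$. Thus $\mathrm{Id}-T$ is firmly nonexpansive, and so is $T$.

Identity (18) follows from (16) and $K\mathbf 1=c$. Set $e=Tr-x^*=-\sum_kc_kP\tilde{\boldsymbol u}_k$. Pairing (18) with $\tilde{\boldsymbol u}_k$ and summing gives

$$\sum_kc_k\langle\tilde{\boldsymbol u}_k\mid\tilde{\boldsymbol y}_k\rangle\le\sigma\|\boldsymbol g\|.\tag{19}$$

The nonnegative forms $\xi^\top K\xi-(c^\top\xi)^2$ and $\xi^\top K'\xi$ vanish at $\mathbf 1$. Hence $K^\top\mathbf 1=c$ and $K'^\top\mathbf 1=-d$. Also $\sum_kd_k=0$. Summing (18) over $k$ therefore yields

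$$\sum_kc_k\tilde{\boldsymbol y}_k=e+\boldsymbol g.$$

Under (S), let $\boldsymbol L=L_1\times\dots\times L_m$. Then $-e=P\boldsymbol L(e+\boldsymbol g)+z$, where $\|z\|\le\nu\sigma\|\boldsymbol g\|$ by (19). Take the scalar product with $e$ and use $\langle e\mid\boldsymbol Le\rangle\ge0$ to conclude. ☐

### 4.2 Free steps

Let $n\ge2$ and set $\eta_k=\kappa\sin^2(\pi k/n)$ for $0\le k\le n$. Here $\kappa>0$ is the unique number for which the angles

$$\theta_k=\sum_{l=1}^k\arcsin(\eta_l+\eta_{l-1})$$

are defined and satisfy $\theta_n=\pi/2$. It exists by continuity and monotonicity in $\kappa$. Since $\sum_l(\eta_l+\eta_{l-1})=\kappa n$ and $\arcsin t\ge t$, we have $\kappa\le\pi/(2n)$. Define

$$G_k=(\sin^2\theta_k,\ \sin\theta_k\cos\theta_k),\qquad(c_k,q_k)=G_k-G_{k-1},\qquad h_k=(-1)^k(\eta_k+\eta_{k-1}),\qquad\gamma_k=\frac{h_k^2}{c_k}.\tag{20}$$

The points $G_k$ run from $(0,0)$ to $(1,0)$ along a semicircle of diameter 1. Hence $c_k>0$, $\sum_kc_k=1$, and

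$$c_k^2+q_k^2=\sin^2(\theta_k-\theta_{k-1})=h_k^2.\tag{21}$$

**Theorem 4.2** *Let $n\geq2$ and let $T_nr$ be the output of the following routine.*

$$\begin{array}{l}
\text{Initialization}\\
\left\lfloor\ p_0=s_0=w_{1,0}=\dots=w_{m,0}=0\right.\\[1mm]
\text{For }k=1,\dots,n\\
\left\lfloor\begin{array}{l}
\text{For }i=1,\dots,m\\
\left\lfloor\begin{array}{l}
v_{i,k}=r-2p_{k-1}-2(q_ks_{k-1}+h_kw_{i,k-1})/c_k\\
u_{i,k}=(v_{i,k}-J_{\gamma_kA_i}v_{i,k})/\gamma_k
\end{array}\right.\\
a_k=\sum_{i=1}^m\omega_iu_{i,k}\\
p_k=p_{k-1}+c_ka_k,\qquad s_k=s_{k-1}+q_ka_k\\
\text{For }i=1,\dots,m\\
\left\lfloor\ w_{i,k}=w_{i,k-1}+h_k(u_{i,k}-a_k)\right.
\end{array}\right.\\[1mm]
T_nr=r-p_n.
\end{array}\tag{22}$$

*Then the following hold, with an absolute constant $C$.*

(i) *$T_n$ is firmly nonexpansive for all maximal monotone operators $(A_i)_{1\le i\le m}$.*

(ii) *If $r\in\operatorname{ran}(\mathrm{Id}+A)$, then $\|T_nr-J_Ar\|\le\pi\sigma/n$.*

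(iii) *If each $A_i\colon\mathcal H\to\mathcal H$ is $\beta$-Lipschitz, then $\|T_nr-J_Ar\|\le C(1+\beta)\sigma/n^2$.*

(iv) *If* (S) *holds, then $\|T_nr-J_Ar\|\le C\beta(1+\beta)(\beta+\nu\sigma)\sigma/n^4$.*

*Proof.* (i): The routine is (16) with $K_{kk}=K'_{kk}=h_k^2$ and, for $l<k$,

$$K_{kl}=2(c_kc_l+q_kq_l),\qquad K'_{kl}=2h_kh_l.$$

By (21), $\xi^\top K\xi=(c^\top\xi)^2+(q^\top\xi)^2$ and $\xi^\top K'\xi=(h^\top\xi)^2$. Next, $(K\mathbf 1)_k=\|G_k\|^2-\|G_{k-1}\|^2=c_k$. Finally, $\sum_{l\le k}h_l=(-1)^k\eta_k$, which vanishes at $k=n$. Thus (17) holds and Lemma 4.1 applies. We also obtain

$$d_k=\eta_k^2-\eta_{k-1}^2,\qquad|d_k|=|h_k|\tau_k,\qquad\text{where }\tau_k=|\eta_k-\eta_{k-1}|.$$

(ii): Set

$$X_k=\sum_{l\le k}c_lP\tilde{\boldsymbol u}_l,\qquad Z_k=\sum_{l\le k}q_lP\tilde{\boldsymbol u}_l,\qquad W_k=\sum_{l\le k}h_lP^\perp\tilde{\boldsymbol u}_l,$$

and $E_k=(\|X_k\|^2+\|Z_k\|^2+\|W_k\|^2)^{1/2}$. Identity (18) reads

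$$-c_k\tilde{\boldsymbol y}_k=c_k(X_k+X_{k-1})+q_k(Z_k+Z_{k-1})+h_k(W_k+W_{k-1})+d_kP^\perp\boldsymbol u^*.\tag{23}$$

Pairing with $\tilde{\boldsymbol u}_k$ and using monotonicity, we get

$$E_k^2-E_{k-1}^2\le\sigma|d_k|\,\|P^\perp\tilde{\boldsymbol u}_k\|=\sigma\tau_k\|W_k-W_{k-1}\|\le\sigma\tau_k(E_k+E_{k-1}).\tag{24}$$

Hence $\|T_nr-x^*\|=\|X_n\|\le E_n\le\sigma\sum_k\tau_k\le2\kappa\sigma\le\pi\sigma/n$.

(iii) and (iv): We first estimate the parameters. Both

$$\gamma_k=\frac{|h_k|}{\sin(\theta_k+\theta_{k-1})}\qquad\text{and}\qquad\tau_k=\kappa\sin\frac\pi n\,\Big|\sin\frac{(2k-1)\pi}n\Big|$$

are invariant under $k\mapsto n+1-k$, since $\theta_{n-k}=\pi/2-\theta_k$. Suppose that $2k\le n+1$. Then $\theta_k+\theta_{k-1}\le\pi/2$ and $|h_k|\le2\pi^2\kappa k^2/n^2$. Moreover, $\sin(\pi t)\ge t$ on $[0,2/3]$, so $\theta_k\ge\sum_{l\le k}\eta_l\ge\kappa k^3/(3n^2)$. It follows that $\gamma_k\le3\pi^3/k$ and $\tau_k\le\pi^3k/n^3$. Therefore

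$$\Gamma_1=\sum_{k=1}^n\gamma_k\tau_k=O(n^{-2})\qquad\text{and}\qquad\Gamma_2=\sum_{k=1}^n\gamma_k\tau_k^2=O(n^{-4}).\tag{25}$$

Set $E=\max_kE_k$ and $\Theta=\sum_k|d_k|\,\|\tilde{\boldsymbol u}_k\|$. The first inequality in (24) gives $E^2\le\sigma\Theta$. Since $W_l$ is orthogonal to $X_l$ and $Z_l$, (21) and (23) give

$$c_k\|\tilde{\boldsymbol y}_k\|\le|h_k|(2E+\sigma\tau_k).$$

Using $\|\tilde{\boldsymbol u}_k\|\le\beta\|\tilde{\boldsymbol y}_k\|$ and $h_k^2=c_k\gamma_k$, we deduce that

$$\Theta\le2\beta\Gamma_1\sqrt{\sigma\Theta}+\beta\sigma\Gamma_2\le\frac\Theta2+2\beta^2\sigma\Gamma_1^2+\beta\sigma\Gamma_2.$$

By (25), $\Theta=O(\beta(1+\beta)\sigma n^{-4})$. Now (iii) follows from $\|X_n\|^2\le\sigma\Theta$. Assertion (iv) follows from Lemma 4.1 and $\|\boldsymbol g\|\le\Theta$. ☐

### 4.3 Unit steps

Suppose that the $A_i$ are $\beta$-Lipschitz, and set $\chi=\beta/\sqrt{1+\beta^2}<1$. Monotonicity gives $\|\tilde{\boldsymbol y}_k+\tilde{\boldsymbol u}_k\|^2\ge\|\tilde{\boldsymbol y}_k\|^2+\|\tilde{\boldsymbol u}_k\|^2$, and hence

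$$\|\tilde{\boldsymbol u}_k\|\le\chi\|\tilde{\boldsymbol y}_k+\tilde{\boldsymbol u}_k\|.\tag{26}$$

The next scheme rescales the corrections in (2) and averages the iterates. Its weights come from the sine sequence that defines the Fejér-Korovkin kernel [13].

**Theorem 4.3** *Let $n\ge2$ and set*

$$\phi=\frac\pi{n+1},\qquad s_k=\sin k\phi,\qquad c_k=\frac{2s_k^2}{n+1},\qquad\rho_k=\frac{s_{k-1}}{s_k\cos\phi}.$$

*Let $S_nr$ be the output of the following routine.*

$$\begin{array}{l}
\text{Initialization}\\
\left\lfloor\ w_{1,0}=\dots=w_{m,0}=0\right.\\[1mm]
\text{For }k=1,\dots,n\\
\left\lfloor\begin{array}{ll}
y_{i,k}=J_{A_i}(r+\rho_kw_{i,k-1})&(1\le i\le m)\\
x_k=\sum_{i=1}^m\omega_iy_{i,k}\\
w_{i,k}=\rho_kw_{i,k-1}+x_k-y_{i,k}&(1\le i\le m)
\end{array}\right.\\[1mm]
S_nr=\sum_{k=1}^nc_kx_k.
\end{array}\tag{27}$$

*Then $S_n$ is firmly nonexpansive for all maximal monotone operators $(A_i)_{1\le i\le m}$. If* (S) *holds and $\cos\phi>\chi$, then*

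$$\|S_nr-J_Ar\|\le\frac{(\beta+\nu\sigma)\sigma}{\cos\phi-\chi}\,\tan^2\frac\pi{n+1}.$$

*Proof.* The routine is (16) with $K=\operatorname{diag}(c)$, $K'_{kk}=c_k$, $K'_{k,k-1}=-c_k\rho_k$, and all other entries zero. Since $s_{k-1}+s_{k+1}=2s_k\cos\phi$ and $s_0=s_{n+1}=0$,

$$\xi^\top K'\xi=\frac1{(n+1)\cos\phi}\sum_{k=2}^ns_ks_{k-1}(\xi_k-\xi_{k-1})^2.$$

Together with $\sum_kc_k=1$ and Jensen's inequality, this gives (17).

Next, $d_k/c_k=1-\rho_k=\tan\phi\cos(k\phi)/s_k$, and so $\sum_kd_k^2/c_k\le\tan^2\phi$. Identity (18) reads

$$\tilde{\boldsymbol y}_k+\tilde{\boldsymbol u}_k=\rho_kP^\perp\tilde{\boldsymbol u}_{k-1}-\frac{d_k}{c_k}P^\perp\boldsymbol u^*,$$

where $\rho_1=0$. Set $U=(\sum_kc_k\|\tilde{\boldsymbol u}_k\|^2)^{1/2}$. For $k\ge2$ we have $c_k\rho_k^2=c_{k-1}/\cos^2\phi$, so (26) yields

$$U\le\chi\Big(\frac U{\cos\phi}+\sigma\tan\phi\Big).$$

Thus $U\le\sigma\tan\phi/(\cos\phi-\chi)$. Since $\|\boldsymbol g\|\le U\tan\phi$, Lemma 4.1 completes the proof. ☐

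**Proposition 4.4** *Let $0\le p<n$ and set $D_{p,n}=(n-p)^{-1}\sum_{k=p+1}^nD_k$. Then the following hold.*

(i) *$2D_{p,n}-\mathrm{Id}$ is $\sqrt{n/(n-p)}$-Lipschitz. In particular, $D_{0,n}$ is firmly nonexpansive.*

(ii) *If each $A_i\colon\mathcal H\to\mathcal H$ is $\beta$-Lipschitz, then $\|D_kr-J_Ar\|\le\chi^k\sigma$ for every $k\ge1$.*

*Proof.* (i): Take the difference of (15) for two inputs and pair it with $\Delta\boldsymbol u_k$. Since $\Delta\boldsymbol u_0=0$,

$$\sum_{k=1}^n\big\langle P^\perp\Delta\boldsymbol u_k\mid P^\perp(\Delta\boldsymbol u_k-\Delta\boldsymbol u_{k-1})\big\rangle\ge0.$$

Monotonicity then gives $\sum_k\langle\Delta r-\Delta x_k\mid\Delta x_k\rangle\ge0$, that is, $\sum_{k=1}^n\|2\Delta x_k-\Delta r\|^2\le n\|\Delta r\|^2$. Drop the first $p$ terms and apply Jensen's inequality.

(ii): By (15), $\tilde{\boldsymbol y}_k+\tilde{\boldsymbol u}_k=P^\perp(\boldsymbol u_{k-1}-\boldsymbol u^*)$. Thus (26) gives $\|\tilde{\boldsymbol u}_k\|\le\chi^k\sigma$, and $D_kr-x^*=-P\tilde{\boldsymbol u}_k$. ☐

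## 5 The saturation orders

For a scheme $T$, let $\operatorname{err}(T)$ be the supremum of $\|Tr-J_Ar\|$ over all $r$ with $\|r\|\le1$ and all linear monotone operators $A_i$ with $\|A_i\|\le2$. The symbol $\asymp$ denotes equality up to positive factors that depend only on the weights.

**Theorem 5.1** *Suppose that $\mathcal H$ is infinite-dimensional. Then the following hold.*

(i) *Over the stable schemes of depth $n$, $\ \inf\operatorname{err}(T)\asymp n^{-4}$.*

(ii) *Over the stable schemes of depth $n$ with all steps equal to 1, $\ \inf\operatorname{err}(T)\asymp n^{-2}$.*

(iii) *Over the stable affine combinations of $D_1,\dots,D_n$, $\ \inf\operatorname{err}(T)\asymp n^{-1}$.*

(iv) *Each of these orders is attained by schemes that call every operator once per round and are firmly nonexpansive for all maximal monotone operators.*

(v) *For every $\ell>1$, there are schemes of depth $n=1,2,\dots$ with unit steps that are $\ell$-Lipschitz for all maximal monotone operators and whose error $\operatorname{err}$ decreases geometrically in $n$.*

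*Proof.* The lower bounds are Theorem 3.1, with $\gamma=0$ and $\gamma=1$, and Proposition 3.4.

On the class defining $\operatorname{err}$, condition (S) holds with $\beta=2$ and $\nu=0$, and $\sigma\le2$. The upper bounds and (iv) thus follow from Theorem 4.2 for $T_n$, Theorem 4.3 for $S_n$, and Proposition 4.4 for $D_{0,n}$. For the finitely many $n$ not covered by these estimates, use $D_1$.

For (v), choose $t\in\,]0,1[$ such that $1+(1-t)^{-1/2}\le2\ell$, and apply Proposition 4.4 to $D_{\lfloor tn\rfloor,n}$. ☐

**Remark 5.2** We close with some comments on scope and on related work.

(i) For equal weights, the constants in Theorem 5.1 can be taken independent of $m$, since $\mu\ge1/2$ is possible in (8).

(ii) The Douglas-Rachford method of [7, Theorem 2.8] uses the fixed step $\gamma/(\gamma+1)$. By Theorem 3.1, when it is started from $z_{i,0}=r$, no choice of relaxation parameters and no linear combination of its first $n$ iterates gives stable schemes with $\operatorname{err}=o(n^{-2})$ for fixed $\gamma$.

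(iii) The order $1/n$ in Theorem 4.2(ii) is familiar from accelerated splitting for strongly monotone problems [6, 10]. We include it to show that (22) converges without any smoothness. The new point is the order $n^{-4}$ and the impossibility of improving it.

(iv) Hairer [11] proved that algebraically stable diagonally implicit Runge-Kutta methods have order at most 4. That barrier concerns the Taylor expansion in the time step for a single vector field. Here the problem is fixed and the number of rounds grows. The round-by-round accounting in Lemma 2.3 is in the spirit of the hybrid argument of [4].

(v) The lower bounds do not cover methods whose coefficients adapt to the values they observe, nor schemes that are required to be nonexpansive only for linear operators. We have not tried to optimize the constants.

## References

[1] S. Bartz, H. H. Bauschke, S. M. Moffat, X. Wang: The resolvent average of monotone operators: dominant and recessive properties, SIAM J. Optim. 26 (2016) 602–634.

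[2] H. H. Bauschke, P. L. Combettes: A Dykstra-like algorithm for two monotone operators, Pacific J. Optim. 4 (2008) 383–391.

[3] H. H. Bauschke, P. L. Combettes: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, New York, 2017.

[4] C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani: Strengths and weaknesses of quantum computing, SIAM J. Comput. 26 (1997) 1510–1523.

[5] K. Burrage, J. C. Butcher: Stability criteria for implicit Runge-Kutta methods, SIAM J. Numer. Anal. 16 (1979) 46–57.

[6] A. Chambolle, T. Pock: A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120–145.

[7] P. L. Combettes: Iterative construction of the resolvent of a sum of maximal monotone operators, J. Convex Anal. 16 (2009) 727–748.

[8] P. L. Combettes: Resolvent and proximal compositions, Set-Valued Var. Anal. 31 (2023); arXiv:2209.06200.

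[9] M. Crouzeix: Sur la B-stabilité des méthodes de Runge-Kutta, Numer. Math. 32 (1979) 75–82.

[10] D. Davis, W. Yin: A three-operator splitting scheme and its optimization applications, Set-Valued Var. Anal. 25 (2017) 829–858.

[11] E. Hairer: Highest possible order of algebraically stable diagonally implicit Runge-Kutta methods, BIT 20 (1980) 254–256.

[12] W. H. Hundsdorfer, M. N. Spijker: A note on B-stability of Runge-Kutta methods, Numer. Math. 36 (1981) 319–331.

[13] P. P. Korovkin: Linear Operators and Approximation Theory, Hindustan Publishing, Delhi, 1960.

[14] G. Lauga, S. Vaiter: Characterizations of inexact proximal operators, arXiv:2602.02022, 2026.

[15] J.-C. Pesquet, A. Repetti, M. Terris, Y. Wiaux: Learning maximally monotone operators for image recovery, SIAM J. Imaging Sci. 14 (2021) 1206–1237.

[16] R. T. Rockafellar: Characterization of the subdifferentials of convex functions, Pacific J. Math. 17 (1966) 497–510.

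[17] E. K. Ryu: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, Math. Programming 182 (2020) 233–273.

[18] E. K. Ryu, A. B. Taylor, C. Bergeling, P. Giselsson: Operator splitting performance estimation: tight contraction factors and optimal parameter selection, SIAM J. Optim. 30 (2020) 2251–2271.

[19] Y. Yu: Better approximation and faster algorithm using the proximal average, Adv. Neural Inform. Process. Syst. 26 (2013).
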